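# Constant-factor approximations for weighted k-median with site weights or two weight classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In weighted $k$-median every center carries a multiplier, and a point pays its least multiplied loss to a center. Feldman and Schulman constructed core-sets for this objective, but their size is exponential in $k$. The polynomial-time algorithms for ordinary $k$-median do not apply, because weights break the triangle inequality.

We give polynomial-time constant-factor approximations, with no extra centers, for two forms of the problem. Both hold in every metric space, with outlier penalties, for every log-log Lipschitz loss of fixed exponent that vanishes at zero. The factors do not depend on $k$ or on the weights.

In the first form, each candidate site has its own arbitrary weight and any $k$ sites may be chosen. We obtain factor $12+\varepsilon$ for weighted $k$-median, and $108+\varepsilon$ for weighted $k$-means and the Huber and Tukey losses. In the second form, there are two weights and a prescribed number of centers of each. This contains $k$-median with $m$ outliers as the case of a very large weight ratio. Three or more prescribed weights are left open.

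## 1 Introduction

### 1.1 Two weighted optimization problems

Let $P$ be a finite multiset in a metric space $(M,\mathrm{dist})$, let $D$ be a loss function, and give each $p\in P$ a penalty $h_p\in[0,\infty]$. A set $C$ of weighted centers has cost
$$\sum_{p\in P}\min\Big\{h_p,\ \min_{(c,w)\in C}w\cdot D(\mathrm{dist}(p,c))\Big\}.$$
Weights model clusters of different spreads, and penalties limit the influence of outliers.

Feldman and Schulman [10] showed how to compress $P$ for weighted objectives of this kind into $k^{O(k)}\log^2|P|$ points, up to factors depending on the dimension and accuracy. Exponential dependence on $k$ is unavoidable for such core-sets [13]. So data reduction does not tell us whether the objective can be approximately minimized in polynomial time.

To pose that question one must restrict the weights, since smaller weights are always better. There are two natural restrictions.

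**Site weights.** A finite set $F$ of weighted sites is given. Choose at most $k$ of them.

**Prescribed weights.** Weights $w_1\le\dots\le w_t$, budgets $k_1,\dots,k_t$ and finite site sets $F_1,\dots,F_t$ are given. Place at most $k_j$ centers of weight $w_j$ in $F_j$.

A center of very large weight helps only the point on which it sits, so it acts as a discarded outlier [10]. Two prescribed weights therefore interpolate between ordinary $k$-median and $k$-median with outliers.

**Results.** Let $r$ be the exponent of the loss (Section 2).

- For site weights there is a polynomial-time $(12\cdot9^{r-1}+\varepsilon)$-approximation, however many distinct weights occur (Theorem 3.3).
- For two prescribed weights there is a polynomial-time $2^{O(r)}$-approximation that respects both budgets (Theorem 4.3). Its constant is large and has not been optimized.

To our knowledge, no constant factor independent of the weights was known for either problem. We do not settle three or more prescribed weights, nor arbitrary site weights combined with a separate exact budget of outliers.

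**Methods.** Weighted prices keep one direction of the triangle inequality: a center can be replaced by a nearby *lighter* center. This suffices for the primal-dual step of Jain and Vazirani [14]. Their second step merges two solutions and uses both directions. We replace it by a vertex cover problem in a forest, which we solve with a parity argument (Lemma 3.1).

For two weights, we build possible heavy clusters from a dual solution *before* the light centers are known. We show that these fixed clusters work for every later choice of light centers (Lemma 4.1). Each heavy cluster then behaves like one potential outlier with its own cost function. We solve the resulting problem by adapting the iterative rounding of Krishnaswamy, Li and Sandeep [16].

### 1.2 Literature

**Weighted centers.** Core-sets for weighted centers were first built on the line [9, 13] and then in general spaces [10]. For optimization in general metrics, the only earlier polynomial-time route we know that avoids dependence on the weights is a tree embedding [8] followed by dynamic programming. It loses a logarithmic factor even for linear loss.

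**Equal weights.** Constant factors for $k$-median go back to [4, 14], and a recent preprint obtains $1+2/e+\varepsilon$ [17]. Penalties were treated in [5], and several budgets of equally weighted centers in [12, 15]. Chen [7] gave the first constant factor for exactly $k$ centers and $m$ outliers, later improved in [16, 11]. Primal-dual algorithms that order their centers by scale appear in [1, 6], for other objectives.

**Non-uniform $k$-center.** This is the prescribed-weight problem with a maximum in place of the sum. Chakrabarty, Goyal and Krishnaswamy [3] showed that it has no constant-factor approximation for unbounded $t$ unless P = NP. They handled $t=2$ by a reduction to outliers, and Lemma 4.1 is an analogue of that idea for sums. Inamdar, Lochet and Panolan recently obtained a constant factor for every fixed $t$; see the account in [2].

| Problem | Factor | Ref. |
|---|---|---|
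| $k$-median with penalties, equal weights | $4$ | [5] |
| Two budgets, equal weights | $O(1)$ | [12] |
| $k$-median with $m$ outliers (weights $1$ and $\infty$) | $O(1)$ | [7, 16, 11] |
| Arbitrary site weights, $r=1$ | $12+\varepsilon$ | here |
| Arbitrary site weights, $r=2$ | $108+\varepsilon$ | here |
| Two prescribed weights, any ratio | $2^{O(r)}$ | here |

Table 1: Polynomial-time algorithms in general metrics that use no extra centers.

## 2 Preliminaries

A *loss of exponent $r$* is a nondecreasing function $D:[0,\infty)\to[0,\infty)$ with $D(0)=0$ and $D(tx)\le t^rD(x)$ for $t\ge1$. The last requirement is the log-log Lipschitz condition of [10]. We take $r$ to be a fixed positive integer. Weights, finite penalties and the losses between input points and sites are given as rationals.

The function $\psi=D^{1/r}$ is nondecreasing and $\psi(x)/x$ is nonincreasing, so $\psi$ is subadditive. Hence
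$$d(p,q):=D(\mathrm{dist}(p,q))^{1/r}$$
is a pseudometric. The algorithms use only $r$th powers of its values, so their arithmetic is rational.

**Definition 2.1 (Ordered prices).** Let $F$ be a nonempty, finite, linearly ordered set, and let $\sigma\ge1$. Prices $c:P\times F\to[0,\infty)$ are *$\sigma$-ordered* if, whenever $g$ precedes $f$,
$$c(p,g)\le\sigma\big(c(p,f)+c(q,f)+c(q,g)\big)\qquad\text{for all }p,q\in P.\tag{1}$$

For $X\subseteq F$ put $c(p,X)=\min_{f\in X}c(p,f)$, with $\min\emptyset=\infty$, and
$$\mathrm{cost}_p(X)=\min\{h_p,c(p,X)\},\qquad \mathrm{cost}(X)=\sum_p\mathrm{cost}_p(X).$$

**Lemma 2.2.** *Let $c(p,f)=b_f+D_f(\mathrm{dist}(p,f))$, where $b_f\ge0$ and each $D_f$ is a loss of exponent $r$. If $D_g\le D_f$ pointwise whenever $g$ precedes $f$, then $c$ is $3^{r-1}$-ordered.*

*Proof.* Apply the triangle inequality for $D_g(\mathrm{dist})^{1/r}$ along the path $p,f,q,g$, and use $(x+y+z)^r\le3^{r-1}(x^r+y^r+z^r)$. On the first two edges replace $D_g$ by $D_f$. The offset $b_g$ is covered by $c(q,g)$. □

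Site weights are the case $b_f=0$ and $D_f=w_fD$, with sites ordered by increasing weight.

The following procedure is that of [14], with penalties as in [5]. The order of the scan in its last step is essential here.

**Algorithm 1:** `Ascend`$(\lambda)$, for $\lambda>0$.

1. Start a clock at $0$ with all points active. The value $\alpha_p$ of an active point equals the current time.
2. A site $f$ becomes *tight*, at time $t_f$, when $\sum_p(\alpha_p-c(p,f))_+$ reaches $\lambda$.
3. A point $p$ becomes inactive as soon as $\alpha_p=h_p$, or $\alpha_p\ge c(p,f)$ for some tight $f$. In the second case $f$ is its *witness*.
4. When no point is active, put $Q_f=\{q:\alpha_q>c(q,f)\}$. Scan the tight sites in order, starting from $I=\emptyset$. Add $f$ to $I$ if $Q_f$ is disjoint from $Q_g$ for every $g$ already in $I$.

**Lemma 2.3.** *For $\sigma$-ordered prices, `Ascend` takes polynomial time and the following hold.*

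*(i) For all $X\subseteq F$ and all numbers $\pi_p\in[0,\infty]$,*
$$\sum_p\min\{\alpha_p,\pi_p\}\le\lambda|X|+\sum_p\min\{h_p,\pi_p,c(p,X)\}.$$

*(ii) If $f$ is tight, then $\sum_{q\in Q_f}(\alpha_q-c(q,f))=\lambda$, and $\alpha_q\le t_f$ for all $q\in Q_f$.*

*(iii) If $\alpha_p<h_p$, some $g\in I$ has $c(p,g)\le3\sigma\alpha_p$. If the scan is by increasing $t_f$, then also $t_g\le\alpha_p$.*

*(iv) $\mathrm{cost}(I)\le3\sigma\big(\sum_p\alpha_p-\lambda|I|\big)$.*

*Proof.* There are at most $|P|+|F|$ events. Once $f$ is tight, no term $(\alpha_p-c(p,f))_+$ grows. This gives (ii), and shows that $\sum_p(\alpha_p-c(p,f))_+\le\lambda$ for every $f$.

(i) If the minimum on the right is $h_p$ or $\pi_p$, it is at least $\min\{\alpha_p,\pi_p\}$. If it is $c(p,f)$ with $f\in X$, use $\alpha_p\le c(p,f)+(\alpha_p-c(p,f))_+$. Sum over $p$.

(iii) The witness $f$ of $p$ satisfies $c(p,f)\le\alpha_p$ and $t_f\le\alpha_p$. If $f\in I$, take $g=f$. Otherwise there are an earlier $g\in I$ and a point $q\in Q_f\cap Q_g$. Both $c(q,f)$ and $c(q,g)$ are below $\alpha_q\le t_f\le\alpha_p$. Apply (1).

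(iv) A point of $Q_f$ with $f\in I$ pays at most $\alpha_p-(\alpha_p-c(p,f))$. Every other point pays at most $3\sigma\alpha_p$. Sum, using (ii) and the disjointness of the sets $Q_f$, $f\in I$. □

## 3 Clustering with site weights

### 3.1 Merging two solutions

We write $N(Z)$ for the set of neighbors of a vertex set $Z$.

**Lemma 3.1.** *Let a rooted forest have vertex set $A\sqcup B$, with every edge joining $A$ to $B$. Put $s=|B|-|A|$. In polynomial time one can find at least $s/2$ pairwise disjoint sets $Z\subseteq B$ with $|N(Z)|<|Z|$.*

*Proof.* Working up from the leaves, call $b\in B$ *live* if every child of $b$ has an odd number of live children. In particular, vertices of $B$ without children are live. Let $\nu(x)$ be the number of live children of $x\in A$. Split these children into pairs, leaving one, $\mathrm{spare}(x)$, if $\nu(x)$ is odd. For live $b$ define
$$Z(b)=\{b\}\cup\bigcup_{x\text{ child of }b}Z(\mathrm{spare}(x)).$$

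The map $x\mapsto\mathrm{spare}(x)$ is a bijection from the children of members of $Z(b)$ to $Z(b)\setminus\{b\}$. So $N(Z(b))$ consists of $|Z(b)|-1$ vertices, together with the parent of $b$ if there is one.

Output $Z(b)$ for each live root $b$, and $Z(b)\cup Z(b')$ for each pair $\{b,b'\}$. Each output has one more element than it has neighbors. The outputs are disjoint, because a vertex enters the set of an ancestor only by being a spare, and spares are neither roots nor paired.

Let $\rho$ be the number of live roots. Each vertex of $B$ that is not live has a child $x$ with $\nu(x)$ even. Hence
$$|B|\le\rho+\sum_{x\in A}\nu(x)+|\{x\in A:\nu(x)\text{ even}\}|.$$
Subtracting $|A|$ gives $s\le\rho+2\sum_x\lfloor\nu(x)/2\rfloor$, which is at most twice the number of outputs. □

**Lemma 3.2 (Merging).** *Let the prices be $\sigma$-ordered. Suppose $A,B\subseteq F$ have finite cost, $a\in[0,1]$, and $a|A|+(1-a)|B|\le k$ for an integer $k$. In polynomial time one can find $X\subseteq A\cup B$ with $|X|\le k$ and*
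$$\mathrm{cost}(X)\le4\sigma\big(a\,\mathrm{cost}(A)+(1-a)\,\mathrm{cost}(B)\big).$$

*Proof.* By symmetry assume $|A|\le|B|$, so $|A|\le k$. If $|B|\le k$, return the cheaper set. If $a\ge1/2$, return $A$. Otherwise $s=|B|-|A|$ and $\delta=|B|-k$ satisfy $0<\delta\le as<s/2$.

Treat $A$ and $B$ as disjoint by duplicating common sites, with the two copies adjacent in the order. Put
$$\Gamma(f,g)=\min_{q\in P}\big(c(q,f)+c(q,g)\big).$$
Let the parent of $f\in A\sqcup B$ minimize $\Gamma(f,g)$ among the sites $g$ of the opposite set that precede $f$. If there is no such site, $f$ is a root. This defines a forest as in Lemma 3.1.

We claim that every vertex cover $X$ of this forest satisfies
$$\mathrm{cost}_p(X)\le2\sigma\big(\mathrm{cost}_p(A)+\mathrm{cost}_p(B)\big)\quad\text{for all }p.\tag{2}$$
This is clear if either cost on the right equals $h_p$. Otherwise take the cheapest site for $p$ in $A$ and the cheapest in $B$. Call the later one $f$ and the earlier one $g$. Then $f$ has a parent $f'$, and by (1)
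$$c(p,f')\le\sigma\big(c(p,f)+\Gamma(f,f')\big)\le\sigma\big(2c(p,f)+c(p,g)\big).$$
Since $X$ contains $f$ or $f'$, (2) follows.

Assign each point to a cheapest site in $B$. For $Z\subseteq B$, let $\omega(Z)$ be the sum of
$$2\sigma\,\mathrm{cost}_p(A)+(2\sigma-1)\,\mathrm{cost}_p(B)$$
over the points assigned to $Z$. Among the sets given by Lemma 3.1, take the $\delta$ with least $\omega$, and let $Z$ be their union. Then $|Z|-|N(Z)|\ge\delta$ and $\omega(Z)\le(2\delta/s)\,\omega(B)\le2a\,\omega(B)$.

The set $X=(B\setminus Z)\cup N(Z)$ is a vertex cover of size at most $k$. Points not assigned to $Z$ keep their site, so (2) gives
$$\mathrm{cost}(X)\le\mathrm{cost}(B)+\omega(Z)\le4\sigma a\,\mathrm{cost}(A)+\big(1+2a(2\sigma-1)\big)\mathrm{cost}(B).$$
For $a\le1/2$ the last coefficient is at most $2\sigma\le4\sigma(1-a)$. □

### 3.2 The approximation guarantee

**Theorem 3.3.** *Let the prices be rational and $\sigma$-ordered, let $k\ge1$ and $\varepsilon\in(0,1)$, and put $\mathrm{OPT}=\min_{|X|\le k}\mathrm{cost}(X)$. A deterministic algorithm finds at most $k$ sites of cost at most $12\sigma^2(1+\varepsilon)\,\mathrm{OPT}$, in time polynomial in the input length and $1/\varepsilon$. For site weights one may take $\sigma=3^{r-1}$.*

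*Proof.* Let $I_\lambda$ be the output of `Ascend`$(\lambda)$. Lemma 2.3(iv), and (i) with $\pi_p=\infty$, give
$$0\le\mathrm{cost}(I_\lambda)\le3\sigma\big(\mathrm{OPT}+\lambda(k-|I_\lambda|)\big).\tag{3}$$

Let $\mu$ be the least positive finite price or penalty; if there is none, any site has cost zero. Start at $\lambda=\mu/(6\sigma k)$, and multiply $\lambda$ by $1+\varepsilon$ until it exceeds the cost of some single site. At the last value $\lambda>\mathrm{OPT}$, so $|I_\lambda|\le k$ by (3).

Suppose the first output already has size at most $k$. Its cost is at most $3\sigma\,\mathrm{OPT}+\mu/2$. That cost is zero or at least $\mu$, so it is at most $6\sigma\,\mathrm{OPT}$.

Otherwise two consecutive outputs $B=I_\lambda$ and $A=I_{(1+\varepsilon)\lambda}$ satisfy $|A|\le k<|B|$. Choose $a$ with $a(k-|A|)=(1-a)(|B|-k)$. By (3) we have $\lambda(|B|-k)\le\mathrm{OPT}$, and
$$a\,\mathrm{cost}(A)+(1-a)\,\mathrm{cost}(B)\le3\sigma\big(\mathrm{OPT}+\varepsilon(1-a)\lambda(|B|-k)\big)\le3\sigma(1+\varepsilon)\,\mathrm{OPT}.$$
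Apply Lemma 3.2. The last claim is Lemma 2.2. □

## 4 Clustering with two prescribed weights

Scale the weights and penalties so that the two positive weights are $1$ and $w\ge1$. Assume $F_1,F_2$ are nonempty and $k_1,k_2\ge1$; otherwise Theorem 3.3 applies. For light centers $S\subseteq F_1$ and heavy centers $X\subseteq F_2$ put
$$\mathrm{cost}(S,X)=\sum_p\min\{h_p,\ d(p,S)^r,\ w\,d(p,X)^r\}.$$
In this section all distances refer to $d$, and $O(\cdot)$ hides factors $2^{O(r)}$.

### 4.1 Heavy clusters as outliers

Run `Ascend`$(\lambda)$ on $F_2$ alone, with prices $c(p,f)=w\,d(p,f)^r$. These prices are $3^{r-1}$-ordered under every order, so we may scan by increasing $t_f$.

For $q\in Q_f$ with $f\in I$, put $\gamma_q=c(q,f)$ and $\beta_q=\alpha_q-\gamma_q$. For all other points put $\gamma_p=\alpha_p$. The *item system* $\mathcal I_\lambda$ has two kinds of items, each with a location and a nondecreasing cost function.

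- Each $p\in P$ is a *compulsory* item, with $\varphi_p(y)=\min\{\gamma_p,y^r\}$.
- Each $f\in I$ is an *optional* item, with
$$\varphi_f(y)=\sum_{q\in Q_f:\ d(q,f)\le y/2}\min\{\beta_q,(y/2)^r\}.$$
Its *radius* $R_f$ is the least number $2^j$, $j\in\mathbb Z$, that is at least $2t_f^{1/r}$.

For $q\in Q_f$, both $d(q,f)^r$ and $\beta_q$ are at most $\alpha_q\le t_f$. Hence $\varphi_f(y)=\lambda$ for all $y\ge R_f$.

The light centers will either serve an optional item or *discard* it. Discarding $f$ means opening a heavy center at $f$.

Call an optional item *far* from $S$ if $d(f,S)>4R_f$. Let $n_\lambda(S)$ be the number of far items. Let $\kappa_\lambda(S)$ be the sum of $\varphi_i(d(i,S))$ over all other items, including the compulsory ones.

**Lemma 4.1.** *Let $S\subseteq F_1$ be nonempty.*

*(i) For every $X\subseteq F_2$, we have $\lambda n_\lambda(S)+\tfrac12\kappa_\lambda(S)\le\lambda|X|+\mathrm{cost}(S,X)$.*

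*(ii) Let $X\subseteq I$. Suppose each item $i\notin X$ has a number $e_i$ with $d(i,S)\le204e_i$, and with $e_i\le5R_i$ if $i$ is optional. Then $\mathrm{cost}(S,X)=O\big(\sum_{i\notin X}\varphi_i(e_i)\big)$.*

*Proof.* (i) Put $\alpha'_p=\min\{\alpha_p,d(p,S)^r\}$. By Lemma 2.3(i), it suffices to bound the left side by $\sum_p\alpha'_p$. We always have $\varphi_p(d(p,S))\le\alpha'_p$. This handles the points outside the sets $Q_f$, $f\in I$.

If $f$ is far, each $q\in Q_f$ has $d(q,S)^r\ge t_f\ge\alpha_q$. So $\sum_{Q_f}\alpha'_q=\lambda+\sum_{Q_f}\gamma_q$, which pays for $f$ and for the points of $Q_f$.

If $f$ is not far, put $y=d(f,S)$. A point with $d(q,f)\le y/2$ has $d(q,S)\ge y/2$, so $\varphi_f(y)\le\sum_{Q_f}\alpha'_q$. Thus $\sum_{Q_f}\alpha'_q$ is at least the average of $\varphi_f(y)$ and $\sum_{Q_f}\varphi_q(d(q,S))$.

(ii) Every point $p$ pays $O(e_p^r)$. It also pays $O(\alpha_p)$. This is clear if $\alpha_p=h_p$. Otherwise take $g$ from Lemma 2.3(iii). If $g\in X$, then $p$ pays at most $3^r\alpha_p$. If $g\notin X$, then
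$$d(p,S)\le d(p,g)+1020R_g=O(\alpha_p^{1/r}),$$
because $w\ge1$ and $R_g<4t_g^{1/r}\le4\alpha_p^{1/r}$.

So $p$ pays $O(\varphi_p(e_p))$ unless $p\in Q_f$ for some $f\in I$ and $\varphi_p(e_p)=\gamma_p$. In that situation there are three cases.

- If $f\in X$, then $p$ pays at most $\gamma_p$.
- If $f\notin X$ and $d(p,f)>e_f/2$, then $d(p,S)=O(d(p,f))$, so $p$ pays $O(\gamma_p)$.
- If $f\notin X$ and $d(p,f)\le e_f/2$, then $d(p,S)=O(e_f)$. So $p$ pays
$$O(\min\{\alpha_p,e_f^r\})=O\big(\gamma_p+\min\{\beta_p,(e_f/2)^r\}\big).$$
The last term is the summand of $p$ in $\varphi_f(e_f)$.

Summing over $p$ proves (ii). □

The coefficient of $\lambda$ is the same on both sides of (i). This is what will preserve the budget $k_2$.

### 4.2 Solving the outlier problem

We need to handle two item systems at once. An *item instance* consists of compulsory and optional items, with nondecreasing cost functions $\varphi_i\ge0$ that can be evaluated in polynomial time. An optional item has a mass $m_i>0$ and a radius $R_i$ that is a power of two, and $\varphi_i(y)=v_i>0$ for all $y\ge R_i$. The optional items form at most two *classes*. Within a class, $m_i$ and $v_i$ are constant.

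**Lemma 4.2.** *Let an item instance and $V>0$ be given. Suppose that for some nonempty $S^*\subseteq F_1$ with $|S^*|\le k_1$, the optional items with $d(i,S^*)>4R_i$ have total mass at most $k_2$, and the remaining items satisfy $\sum_i\varphi_i(d(i,S^*))\le V$.*

*Then in polynomial time one can find a nonempty $S\subseteq F_1$ with $|S|\le k_1$, and discard optional items of total mass at most $k_2$, so that the remaining items admit numbers $e_i$ with*
$$d(i,S)\le204e_i,\qquad e_i\le5R_i\ \text{ for optional }i,\qquad\sum_i\varphi_i(e_i)\le8V.$$

The plan of the proof and its Step 3 come from [16]. There all clients have the same cost function and can be exchanged for one another. Our items have different cost functions, so Steps 1 and 4 need a different argument.

*Proof.* **Step 1: Restricting the assignments.** Greedily choose a maximal set $E$ of optional items with the following property. For each class, with plateau value $v$, and each $R$, every ball of radius $R/2$ centered at an item or site contains at most $\lfloor V/v\rfloor$ members of $E$ of that class with radius $R$.

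For an item $i$ and $L\ge0$, let $\mathrm{load}(i,L)$ be the sum of $\varphi_j(L/2)$ over the items $j$ with $d(i,j)\le L/2$ that are compulsory or have $R_j\ge L/2$.

A pair $(i,f)$ with $f\in F_1$ and $L=d(i,f)$ is *allowed* if both of the following hold:

- $\varphi_i(L)\le V$ and $\mathrm{load}(i,L)\le V$;
- $i$ is compulsory, or $L\le2R_i$, or $i\in E$ and $L\le5R_i$.

We claim that $S^*$ can serve all but mass $k_2$ of the optional items, and all compulsory items, at total cost at most $V$ through allowed pairs.

Begin with the solution in the hypothesis, serving items from their nearest sites. For any item $i$, put $L=d(i,S^*)$. The items counted in $\mathrm{load}(i,L)$ lie at distance between $L/2$ and $3L/2$ from $S^*$. They are therefore served, each at cost at least $\varphi_j(L/2)$. So $\mathrm{load}(i,d(i,S^*))\le V$ for *every* item $i$.

Now suppose a served optional item $i\notin E$ has radius $R$ and $2R<d(i,S^*)\le4R$. By maximality of $E$, there are $\lfloor V/v_i\rfloor$ members of $E$ of the same class and radius within distance $R$ of $i$. Their distances to $S^*$ lie in $(R,5R]$, so each costs $v_i$ to serve, as $i$ does. They cannot all be served, since together with $i$ they would cost more than $V$. Serve an unserved one and discard $i$. The cost and the discarded mass do not change. Repeating this exchange proves the claim.

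**Step 2: A fractional solution.** By Step 1 the following system is feasible, with variables $x_{if}$ for allowed pairs only. Here $\varphi_{if}=\varphi_i(d(i,f))$.
$$0\le x_{if}\le y_f\le1,\qquad\sum_fy_f\le k_1,\qquad\sum_fx_{if}\le1\ \ (\text{with equality for compulsory }i),$$
$$\sum_{i\text{ optional}}m_i\Big(1-\sum_fx_{if}\Big)\le k_2,\qquad\sum_{i,f}\varphi_{if}x_{if}\le V,\qquad\sum_i\varphi_{if}x_{if}\le Vy_f.$$

Solve it, and split each site $f$ with $y_f>0$ into copies as follows. Wind intervals of lengths $x_{if}$ consecutively around a circle of circumference $y_f$, in order of decreasing $\varphi_{if}$. Their endpoints cut the circle into arcs. Each arc is a copy $u$ of $f$, with value $y_u$ equal to its length. Let $K_i$ be the set of copies covered by intervals of $i$. Then $y(K_i)=\sum_fx_{if}$.

A copy meets at most one interval per lap. Its cost in the first lap is at most $V$. Its cost in any later lap is at most the average cost over the preceding lap. Hence
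$$\sum_{i:\ u\in K_i}\varphi_i(d(i,u))\le2V\quad\text{for every copy }u.\tag{4}$$
Add $k_1$ copies of an arbitrary site, belonging to no $K_i$, with values in $[0,1]$ that bring the total value of all copies to $k_1$.

**Step 3: Iterative rounding.** Let $\hat d(i,u)$ be $d(i,u)$ rounded down to a power of two, with $0$ unchanged. Each item is *partial* or *full*, and initially all are partial. For a full item put
$$\ell_i=\max_{u\in K_i}\hat d(i,u),\qquad K_i^-=\{u\in K_i:\hat d(i,u)<\ell_i\}.$$
Some full items are *anchors*, and their sets $K_i$ are pairwise disjoint.

Consider the linear program in variables $y_u\in[0,1]$ with these constraints:

- $\sum_uy_u=k_1$, and $y(K_i)=1$ for each anchor $i$;
- $y(K_i)\le1$ for partial $i$, and $y(K_i^-)\le1$ for full $i$;
- $\sum m_i(1-y(K_i))\le k_2$, summed over partial optional items.

It minimizes
$$\sum_{i\text{ partial}}\ \sum_{u\in K_i}\varphi_i(\hat d(i,u))y_u+\sum_{i\text{ full}}\Big(\sum_{u\in K_i^-}\varphi_i(\hat d(i,u))y_u+\big(1-y(K_i^-)\big)\varphi_i(\ell_i)\Big).\tag{5}$$

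There are two updates. A partial item with $y(K_i)=1$ becomes full. A full item with $y(K_i^-)=1$ replaces $K_i$ by $K_i^-$. After either update, check whether $K_i$ meets the set of another anchor $j$ with $\ell_j\le\ell_i$. If it does not, make $i$ an anchor and demote all other anchors whose sets meet $K_i$. Each update keeps the current $y$ feasible and leaves (5) unchanged.

Apply all possible updates to the vector from Step 2. This makes every compulsory item full. Then repeatedly move to an optimal vertex and apply updates, until a vertex admits none. The number of updates is polynomial, and (5) remains at most $V$.

*Every full item $i$ has a final anchor whose copies all lie within $10\ell_i$ of $i$.* To see this, we first show that if $j$ is ever an anchor with $\ell_j\le\ell$, then the copies of some final anchor lie within $6\ell$ of $j$. If $j$ is never demoted afterwards, its own copies lie within $2\ell$. Otherwise it is demoted by some $j'$ with $\ell_{j'}\le\ell/2$ and $d(j,j')\le3\ell$. Backward induction on time then gives the bound $3\ell+3\ell$.

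After the last update of $i$, the set $K_i$ met the set of an anchor $j$ with $\ell_j\le\ell_i$, possibly $j=i$. So $d(i,j)\le4\ell_i$, and the claim follows.

*The final vertex is integral, or it has exactly two fractional coordinates, which sum to $1$.* All constraints in the second bullet are slack. Group the fractional coordinates by anchor, with one further group for those in no anchor's set. Suppose there are $N>0$ such coordinates, in $q$ nonempty groups. Every group has an integer sum, so $N\ge2q$. On these coordinates the tight constraints are spanned by the group sums and the mass constraint, so $N\le q+1$. Hence $q=1$ and $N=2$.

**Step 4: The last two copies.** Open all copies of value $1$. If there are fractional copies $u,u'$, name them so that the partial items with $u\in K_i$ have at least as much mass as those with $u'\in K_i$. Open $u$ as well. Let $S$ be the set of opened sites, so $1\le|S|\le k_1$.

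An anchor's set contains both fractional copies or neither, so it contains an open copy. Therefore
$$d(i,S)\le10\ell_i\quad\text{for every full item }i.\tag{6}$$

Since $y(K_i)<1$ for a partial item, its set $K_i$ contains no copy of value $1$. Serve the partial items with $u\in K_i$, taking $e_i=\hat d(i,u)$, and discard the other partial items. By the mass constraint and the choice of $u$, the discarded mass is at most $k_2$. By (4), the served partial items cost at most $2V$.

For a full item, $K_i^-$ contains no copy of value $1$ and at most one of $u,u'$. If $u'$ exists, put $\eta=d(u',S)/101$. Define $e_i$ by cases.

(a) If $K_i^-$ contains no fractional copy, take $e_i=\ell_i$.

(b) If $u\in K_i^-$, take $e_i=\hat d(i,u)$.

(c) If $u'\in K_i^-$ and $d(i,u')\ge\eta$, take $e_i=\hat d(i,u')$. Here $d(i,S)\le102\,d(i,u')$.

(d) If $u'\in K_i^-$ and $d(i,u')<\eta$, take $e_i=\eta$. Here $100\eta<d(i,S)\le102\eta$.

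In every case $d(i,S)\le204e_i$ and $e_i\le\ell_i$, using (6) in cases (a) and (d). Since only allowed pairs occur, $e_i\le5R_i$ for all served optional items. In cases (a)–(c), $\varphi_i(e_i)$ is at most the term of $i$ in (5), so these items cost at most $V$ in total.

It remains to bound the cost of the set $H$ of items in case (d), which we may assume is nonempty. Put $L_i=\max_{z\in K_i}d(i,z)$. Let $i_0\in H$ minimize $L_i$, and write $L=L_{i_0}$. By (6), $L\ge10\eta$. All of $H$ lies within $2\eta\le L/2$ of $i_0$. So the items of $H$ that are compulsory or have $R_i\ge L/2$ cost at most $\mathrm{load}(i_0,L)$. This is at most $V$, because $L$ is the length of an allowed pair at $i_0$.

Any other $i\in H$ has $L_i\ge L>2R_i$. Hence $i\in E$ and $L/5\le R_i<L/2$, which leaves at most two possible radii. Such an item lies within $\eta\le R_i/2$ of $u'$. By the definition of $E$, each class and radius contributes cost at most $V$. These items therefore cost at most $4V$.

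The total is at most $2V+V+V+4V=8V$. □

### 4.3 The algorithm

For $\tau\in(0,1]$, let $\tau\mathcal I_\lambda$ be the system $\mathcal I_\lambda$ with all cost functions multiplied by $\tau$, and with mass $\tau$ on each optional item. A system with coefficient zero is omitted.

**Algorithm 2:** `Two-Weights`$(U)$, for $U>0$.

Let $\lambda$ range over $2^jU/k_2$, $j=0,1,\dots$, up to the first value exceeding $U$. Let $\tau$ range over the fractions in $[0,1]$ with denominator at most $|F_2|$. For each pair $(\lambda,\tau)$:

1. Run the algorithm of Lemma 4.2 on $\tau\mathcal I_\lambda\sqcup(1-\tau)\mathcal I_{2\lambda}$ with $V=4U$. Skip the pair if the system in Step 2 is infeasible.
2. Let $S$ be the resulting light centers, and let $X,X'\subseteq F_2$ be the items discarded from the two systems.
3. Merge $X$ and $X'$ by Lemma 3.2, with $a=\tau$, budget $k_2$ and penalties $\min\{h_p,d(p,S)^r\}$.

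Return the cheapest solution found.

**Theorem 4.3.** *Fix a loss exponent $r$. Given two positive weights, finite site sets $F_1,F_2$, budgets $k_1,k_2$ and arbitrary penalties, a deterministic polynomial-time algorithm finds at most $k_1$ centers of the first weight and at most $k_2$ of the second, with cost at most $2^{O(r)}\,\mathrm{OPT}$.*

*Proof.* We show that `Two-Weights`$(U)$ has cost $O(U)$ whenever $U\ge\mathrm{OPT}$. Let $S^*$ be the light centers of an optimal solution, which we may take to be nonempty. Write $n_\lambda=n_\lambda(S^*)$ and $\kappa_\lambda=\kappa_\lambda(S^*)$. Lemma 4.1(i) gives
$$0\le\kappa_\lambda\le2U+2\lambda(k_2-n_\lambda).\tag{7}$$
In particular, $n_\lambda\le k_2$ at the last value of $\lambda$.

If $n_\lambda\le k_2$ at the first value, then $\kappa_\lambda\le4U$, and the hypothesis of Lemma 4.2 holds with $\tau=1$.

Otherwise some $\lambda$ has $n_\lambda>k_2\ge n_{2\lambda}$. Take $\tau=(k_2-n_{2\lambda})/(n_\lambda-n_{2\lambda})$. The far items have total mass $\tau n_\lambda+(1-\tau)n_{2\lambda}=k_2$. By (7), the remaining items have cost
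$$\tau\kappa_\lambda+(1-\tau)\kappa_{2\lambda}\le2U+2\tau\lambda(n_\lambda-k_2)\le4U.$$
So the hypothesis of Lemma 4.2 holds in this case too.

For this pair $(\lambda,\tau)$, Lemma 4.2 gives $|S|\le k_1$ and $\tau|X|+(1-\tau)|X'|\le k_2$. Applying Lemma 4.1(ii) to each system gives
$$\tau\,\mathrm{cost}(S,X)+(1-\tau)\,\mathrm{cost}(S,X')=O(U).$$
Lemma 3.2 now produces at most $k_2$ heavy centers that, together with $S$, have cost $O(U)$.

Finally, let $\mu$ be the least positive finite price or penalty, and let $C$ be the constant in this bound. Try every power of two $U$, from below $\mu/C$ to above the cost of an arbitrary feasible solution, and keep the best result. If $\mathrm{OPT}>0$, one trial has $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, the first trial has cost below $\mu$, hence cost zero. □

## 5 Applications

### 5.1 Weighted clustering with a distance threshold

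The objective in [10, Theorem 5.1] charges a point $\min_{(c,w)}w\min\{h,\mathrm{dist}(p,c)^r\}$. The function $\min\{h,x^r\}$ is a loss of exponent $\lceil r\rceil$, so both theorems apply to it. With site weights the factor is $12+\varepsilon$ for $r=1$ and $108+\varepsilon$ for $r=2$.

With two prescribed weights, the centers may also be allowed anywhere in $M$, for example anywhere in $\mathbb R^n$. Moving a center to its nearest data point at most doubles its distance to every data point. So taking $F_1=F_2=P$ loses only a further factor $2^r$.

### 5.2 M-estimators with unequal scales

For the Huber and Tukey losses, $D(x)/x^2$ is nonincreasing, so both have exponent $2$. Give each candidate site a scale $s_f>0$ and an offset $b_f\ge0$, and charge
$$c(p,f)=b_f+D\big(\mathrm{dist}(p,f)/s_f\big).$$
Order the sites by decreasing scale. Lemma 2.2 shows that these prices are $3$-ordered. Theorem 3.3 therefore selects $k$ sites within factor $108+\varepsilon$ of the optimum, for any range of scales.

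**Discarded outliers.** Suppose the data points are distinct and $D(x)>0$ for $x>0$. Take $F_2=P$ and $k_2=m$, and let $w$ exceed the ratio of the largest to the smallest positive loss. A heavy center then helps only its own point. Theorem 4.3 thus recovers, with a larger constant, the approximations of [7, 16] for $k$ centers and $m$ outliers, and extends them to every ratio of the two weights.

## References

[1] Y. Bartal, M. Charikar, and D. Raz. Approximating min-sum k-clustering in metric spaces. In *STOC*, 2001.

[2] J. Blauth and S. Prüßner. Nearly optimal dilation for non-uniform k-center with constant-factor budget violation. arXiv:2611.17100, 2026.

[3] D. Chakrabarty, P. Goyal, and R. Krishnaswamy. The non-uniform k-center problem. *ACM Trans. Algorithms*, 16(4), 2020.

[4] M. Charikar, S. Guha, É. Tardos, and D. B. Shmoys. A constant-factor approximation algorithm for the k-median problem. In *STOC*, 1999.

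[5] M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In *SODA*, 2001.

[6] M. Charikar and R. Panigrahy. Clustering to minimize the sum of cluster diameters. In *STOC*, 2001.

[7] K. Chen. A constant factor approximation algorithm for k-median clustering with outliers. In *SODA*, 2008.

[8] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. In *STOC*, 2003.

[9] D. Feldman, A. Fiat, and M. Sharir. Coresets for weighted facilities and their applications. In *FOCS*, 2006.

[10] D. Feldman and L. J. Schulman. Data reduction for weighted and outlier-resistant clustering. In *SODA*, 2012.

[11] A. Gupta, B. Moseley, and R. Zhou. Structural iterative rounding for generalized k-median problems. In *ICALP*, 2021.

[12] M. Hajiaghayi, R. Khandekar, and G. Kortsarz. Budgeted red-blue median and its generalizations. In *ESA*, 2010.

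[13] S. Har-Peled. Coresets for discrete integration and clustering. In *FSTTCS*, 2006.

[14] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48(2):274–296, 2001.

[15] R. Krishnaswamy, A. Kumar, V. Nagarajan, Y. Sabharwal, and B. Saha. The matroid median problem. In *SODA*, 2011.

[16] R. Krishnaswamy, S. Li, and S. Sandeep. Constant approximation for k-median and k-means with outliers via iterative rounding. In *STOC*, 2018.

[17] OpenAI. The approximation threshold for metric k-median. Preprint, github.com/openai/math, 2026.
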